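\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{expm}{Example}

\title{\LARGE \bf Opinion Clusters of LTP Agents in the Friedkin-Johnsen Model: A Proof by Monotone Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinate and Tripathy showed that, in the Friedkin-Johnsen (FJ) model, a Locally Topologically Persuasive (LTP) agent and the agents it persuades reach the same final opinion, provided that every independent strongly connected component of oblivious agents is aperiodic. Their proof applies Kron reduction to an augmented Laplacian. We prove the same theorem from one elementary observation: every agent can be reached from an influential agent by a path along which the final opinions never increase. Such a path to a persuaded agent contains its LTP agent, which gives one inequality, and a change of sign gives the other. The argument uses no matrix inverse, eigenvalue, auxiliary network or random walk. The same observation reduces the existence of the final opinions to classical DeGroot consensus, whose short proof is included.
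\end{abstract}

\section{INTRODUCTION}
People who discuss an issue over a social network often end up divided into groups that agree internally. Averaging models allow one to ask how much of this division is forced by the network. In the DeGroot model \cite{degroot}, each agent repeatedly averages the opinions of its neighbours. The FJ model \cite{fj} adds stubborn agents, who keep giving weight to their initial opinions. Its convergence is treated in \cite{parsegov,tian}, and its opinion clusters are studied in \cite{yao} for networks with at most one stubborn agent on each cycle.

In \cite{st}, Shrinate and Tripathy remove this restriction on cycles. They introduce LTP agents and prove that, under the usual aperiodicity condition for convergence, each of them forms an opinion cluster with the agents it persuades. Their proof adds a node for every stubborn agent and takes a Schur complement of the resulting Laplacian. The zero entries of this complement are located by a Neumann series, which is justified by the Gersgorin and Perron-Frobenius theorems. Convergence and the basic properties of directed Kron reduction are quoted from earlier work. We know of no other published proof for the FJ model.

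Closely related results exist for other models. In \cite[Thms.~3.1 and 4.2]{ma}, Ma \emph{et al.} characterise the weight-independent clusters of continuous-time consensus networks. For sufficiency, they isolate a set of nodes with a single point of entry and invert its block of the Laplacian. In \cite[Sec.~4.1]{engelen}, Engelen \emph{et al.} describe the states of a Markov chain that have equal reachability probabilities for all transition weights, in terms of a common state that is reached almost surely. The link between vertex cuts and averaging appears earlier in the rubber band embeddings of \cite{llw,cr}.

The present work gives a simpler proof of the theorem of \cite{st}. The LTP condition is a statement about \emph{all} paths to an agent, so it can be applied to any path we choose, and we choose one along which the opinions are monotone. This device is not new: monotone paths to the boundary are a form of the discrete maximum principle, familiar from barycentric drawings of planar graphs \cite{tutte,floater}. Our contribution is its application to the FJ model:
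\begin{itemize}
\item We prove the clustering theorem of \cite{st}, under its original hypotheses, by applying one short lemma to the final opinions and to their negatives.
\item We use the same lemma to show that the final opinions exist under these hypotheses. The only quoted result is the textbook criterion for a non-negative matrix to have a positive power. It is needed only for convergence, and only when there are oblivious agents.
\end{itemize}

Sec.~\ref{sec:prelim} fixes the terminology, and Sec.~\ref{sec:fj} recalls the model. Sec.~\ref{sec:paths} constructs the monotone paths. Sec.~\ref{sec:cluster} states the theorem and compares the proofs, and Sec.~\ref{sec:conc} concludes. The Appendix proves convergence and then the theorem.

\section{Notations and Preliminaries}
\label{sec:prelim}
\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $I$ for the identity matrix. The principal submatrix of $M$ indexed by $\mathcal{S}$ is $M[\mathcal{S}]$. A matrix is \emph{row-stochastic} if it is non-negative and each of its rows sums to $1$.

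\subsection{Graph Preliminaries}
A row-stochastic matrix $W=[w_{ij}]\in\mathbb{R}^{n\times n}$ defines a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $\mathcal{V}=[n]$, where $(j,i)\in\mathcal{E}$ exactly when $w_{ij}>0$. In that case, $j$ is an \emph{in-neighbour} of $i$. Self-loops are allowed. A \emph{path} is a sequence of distinct nodes, each an in-neighbour of the next. A path contains its endpoints, and a single node is a path of length zero.

A strongly connected component (SCC) is \emph{independent} (an iSCC) if no edge enters it from outside. Since the SCCs form a finite acyclic digraph, every node can be reached from an iSCC. An iSCC $\mathcal{S}$ is \emph{aperiodic} if its cycle lengths have greatest common divisor $1$. In that case, some power $W[\mathcal{S}]^r$ with $r\geq1$ has only positive entries \cite[Sec.~8.5]{hj}.

\section{The FJ model and its opinion clusters}
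\label{sec:fj}
Each agent $i$ has an opinion $x_i(k)\in\mathbb{R}$ at time $k$ and a stubbornness $\beta_i\in[0,1]$. With $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)$, the FJ model is
\begin{equation}
\label{eq:fj}
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\end{equation}
Every update is a convex combination of current and initial opinions, so $|x_i(k)|\leq\max_j|x_j(0)|$ for all $i$ and $k$. When the limit $\mathbf{x}^*=\lim_{k\to\infty}\mathbf{x}(k)$ exists, its entries are the \emph{final opinions}.

Agent $i$ is \emph{stubborn} if $\beta_i>0$. It is \emph{oblivious} if it is not stubborn and no stubborn agent has a path to it. As in \cite{st}, the set $\mathcal{I}$ of \emph{influential agents} consists of the stubborn agents and the oblivious agents that lie in iSCCs.

An iSCC either contains a stubborn agent or consists of oblivious agents, so it always meets $\mathcal{I}$. Hence, every agent $i$ can be reached from $\mathcal{I}$. Let $d(i)$ be the length of a shortest path from $\mathcal{I}$ to $i$.

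\begin{definition}
A set $\mathcal{C}\subseteq\mathcal{V}$ is an \textbf{opinion cluster} if, for every $\mathbf{x}(0)\in\mathbb{R}^n$, the final opinions of the agents in $\mathcal{C}$ exist and are equal.
\end{definition}

\section{Relating the final opinions to paths in the network}
\label{sec:paths}
A non-influential agent is not stubborn, so its final opinion is an average of those of its in-neighbours. The next lemma needs only one half of this equality.

\begin{lemma}
\label{lm:path}
Let $f\in\mathbb{R}^n$ satisfy
\begin{equation}
\label{eq:sub}
f_i\leq\sum_{j}w_{ij}f_j\qquad\text{for all } i\notin\mathcal{I}.
\end{equation}
Then, for every agent $q$, there is a path from an influential agent to $q$ along which $f$ never increases.
\end{lemma}
\begin{proof}
Start at $q$. As long as the current agent $i$ is not influential, move to an in-neighbour as follows.
\begin{itemize}
\item If some in-neighbour $j$ has $f_j>f_i$, move to it.
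\item Otherwise, \eqref{eq:sub} forces $f_j=f_i$ for every in-neighbour $j$. Move to one with $d(j)=d(i)-1$.
\end{itemize}
Each move either raises $f$, or preserves $f$ and lowers $d$. Thus, no agent is visited twice, and the procedure stops in $\mathcal{I}$. The visited agents, in reverse order, form the required path.
\end{proof}

\begin{expm}
\label{ex:paths}
Take five agents with $w_{15}=w_{25}=w_{54}=1$ and $w_{31}=w_{32}=w_{43}=w_{45}=1/2$. Let only $1$ and $2$ be stubborn, with $\beta_1=\beta_2=1/2$, $x_1(0)=4$ and $x_2(0)=0$. Then $\mathcal{I}=\{1,2\}$ and $\mathbf{x}^*=[3,1,2,2,2]^T$. For $q=5$ and $f=\mathbf{x}^*$, the procedure gives the path $1\to3\to4\to5$. At agent $4$, the distance $d$ breaks the tie between $3$ and $5$ and prevents cycling. For $f=-\mathbf{x}^*$, the path is $2\to3\to4\to5$.
\end{expm}

\section{Opinion clustering through LTP agents}
\label{sec:cluster}
Both paths in Example \ref{ex:paths} contain agent $3$, as does every path from $\mathcal{I}$ to $5$. The following notion from \cite{st} describes this situation.

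\begin{definition}
\label{def:ltp}
For $p\in\mathcal{V}$, let $\mathcal{N}_p$ be the set of non-influential agents $q\neq p$ such that every path from an influential agent to $q$ contains $p$. Agent $p$ is an \textbf{LTP agent} if
\begin{enumerate}
\item[(i)] $\mathcal{N}_p\neq\emptyset$, and
\item[(ii)] $p$ is influential, or $p\notin\mathcal{N}_c$ for every agent $c\neq p$.
\end{enumerate}
The agents in $\mathcal{N}_p$ are then said to be \textbf{persuaded by} $p$.
\end{definition}

In Example \ref{ex:paths}, agent $3$ is an LTP agent with $\mathcal{N}_3=\{4,5\}$. We now state the main theorem of \cite{st}.

\begin{thm}
\label{thm:main}
Let the opinions in a digraph $\mathcal{G}$ follow the FJ model \eqref{eq:fj}, and suppose that every iSCC consisting of oblivious agents is aperiodic. Then $\{p\}\cup\mathcal{N}_p$ is an opinion cluster for every LTP agent $p$.
\end{thm}

The proof, given in the Appendix, applies Lemma \ref{lm:path} to $\mathbf{x}^*$ and to $-\mathbf{x}^*$. It needs no separate cases for disconnected networks, for fully stubborn agents, or for the DeGroot model $\beta=0$. It does not use condition (ii) of Defn.~\ref{def:ltp}.

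\begin{remark}
The earlier approaches solve for the value at $q$ in terms of the value at $p$, and they must first show that this is possible. In \cite{st}, this requires the existence, zero pattern and row sums of a Schur complement. To adapt \cite{ma} to the FJ model, one must check that edges enter $\mathcal{N}_p$ only from $p$, and then show that $I-W[\mathcal{N}_p]$ is invertible. To adapt \cite{engelen}, one must represent $\mathbf{x}^*$ by an absorbing Markov chain, show that the chain started at $q$ almost surely visits $p$, and apply the Markov property at the first visit. The proof by monotone paths needs none of these steps, since it only compares values at adjacent agents of $\mathcal{G}$.
\end{remark}

\begin{remark}
\label{rem:periodic}
The argument also gives information without aperiodicity. Let $u_i=\limsup_k x_i(k)$ and $\ell_i=\liminf_k x_i(k)$. By \eqref{eq:fj}, both $u$ and $-\ell$ satisfy \eqref{eq:sub}. For $q\in\mathcal{N}_p$, the two paths given by Lemma \ref{lm:path} contain $p$, so
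\[
\ell_p\leq\ell_q\leq u_q\leq u_p.
\]
Thus, in any digraph, if the opinion of $p$ converges, then the opinions of all agents in $\mathcal{N}_p$ converge to the same value.
\end{remark}

\section{Conclusions}
\label{sec:conc}
We have given an elementary proof of the theorem of Shrinate and Tripathy that, when the oblivious iSCCs are aperiodic, an LTP agent forms an opinion cluster with the agents it persuades. A persuaded agent is the end of two paths from influential agents, one with non-increasing and one with non-decreasing final opinions, and its LTP agent lies on both. The weights and the positive stubbornness values may change these paths, but they cannot remove the LTP agent from them. This explains why the cluster does not depend on these parameters.

\section{Appendix}
We first show that the final opinions exist. This fact is known \cite{parsegov,tian} and is quoted without proof in \cite{st}. We prove it to keep the paper self-contained.

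\begin{lemma}
\label{lm:conv}
If every iSCC consisting of oblivious agents is aperiodic, then $\mathbf{x}(k)$ converges for every $\mathbf{x}(0)$.
\end{lemma}
\begin{proof}
The opinions are bounded, so $\delta_i=\limsup_k x_i(k)-\liminf_k x_i(k)$ is finite and non-negative. Taking upper and lower limits in \eqref{eq:fj} and subtracting gives
\begin{equation}
\label{eq:osc}
\delta_i\leq(1-\beta_i)\sum_j w_{ij}\delta_j\qquad\text{for all } i.
\end{equation}
In particular, $\delta$ satisfies \eqref{eq:sub}. Lemma \ref{lm:path}, applied to an agent $q$ that maximises $\delta$, gives $s\in\mathcal{I}$ with $\delta_s=\max_i\delta_i$. It suffices to show that $\delta_s=0$.

If $s$ is stubborn, then \eqref{eq:osc} gives $\delta_s\leq(1-\beta_s)\delta_s$, so $\delta_s=0$.

Otherwise, $s$ lies in an iSCC $\mathcal{S}$ of oblivious agents, and the classical consensus argument applies. The opinions in $\mathcal{S}$ are updated by the row-stochastic matrix $W[\mathcal{S}]$, so the smallest intervals $[a_k,b_k]$ containing them at time $k$ are nested. By aperiodicity, there are $r\geq1$ and $\varepsilon\in(0,1]$ such that all entries of $W[\mathcal{S}]^r$ are at least $\varepsilon$. Hence, $b_{k+r}\leq\varepsilon a_k+(1-\varepsilon)b_k$. Since $a_{k+r}\geq a_k$,
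\[
b_{k+r}-a_{k+r}\leq(1-\varepsilon)(b_k-a_k).
\]
The intervals therefore shrink to a point, and $\delta_s=0$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}:}
Fix $\mathbf{x}(0)$ and $q\in\mathcal{N}_p$. By Lemma \ref{lm:conv}, $\mathbf{x}^*$ exists. For $i\notin\mathcal{I}$, we have $\beta_i=0$, so \eqref{eq:fj} gives $x_i^*=\sum_j w_{ij}x_j^*$. Thus, both $\mathbf{x}^*$ and $-\mathbf{x}^*$ satisfy \eqref{eq:sub}.

By Lemma \ref{lm:path}, there is a path from an influential agent to $q$ along which $\mathbf{x}^*$ never increases. This path contains $p$ because $q\in\mathcal{N}_p$, so $x_p^*\geq x_q^*$. The same argument for $-\mathbf{x}^*$ gives $x_p^*\leq x_q^*$. Hence, $x_q^*=x_p^*$.
\hfill$\blacksquare$

\end{document}
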